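# Value of the Prior in Paging: A Tight Logarithmic Law for Hidden Worlds

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

How many faults does a cache save by knowing where its requests come from? AmaniHamedani, Aouad, Işık and Saberi [2] proposed comparing online problems by what each gains from *prior knowledge*, from *online samples*, and from their *Bayesian* combination. Paging is their example of a problem in which samples suffice. On $n$ i.i.d. requests, a frequency rule comes within $O(n^{3/4})$ faults of the policy that knows the distribution.

This leaves open the cases in which a prior should matter most. Requests are usually correlated, the world generating them may change, and the horizon may be too short to estimate a model. A Markov chain on a set $U$ of pages has about $|U|^2$ parameters, while a policy that knows the chain may fault only $O(|U|)$ times in the whole run. An additive learning term can then hide the entire effect of the prior.

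We determine the value of the prior up to a constant factor, with no additive term. Let the requests be driven by a Markov chain whose state is the current page together with one of $k$ hidden worlds. For a cache of size $B$, the worst-case gain from being Bayesian is

$$\Theta\big(1+\log\min\{k,B\}\big).$$

One polynomial-time algorithm attains the upper bound. It is told only $B$, uses no training data, and competes at every horizon with the best online policy that knows the chain and sees the hidden world. It is also $O(\log B)$-competitive on adversarial sequences.

To our knowledge, even the case $k=1$ is new. It says that in classical Markov paging, a strict constant competitive ratio requires no knowledge of the chain.

## 2. OUR MODEL: SWITCHING WORLDS

A cache holds $B\ge2$ pages from a finite universe $U$ and starts empty. Requests $X_1,\dots,X_n$ arrive online. The requested page must be brought into the cache, and each load costs 1.¹ As usual, a policy loses nothing by *demand paging*, that is, by changing its cache only to serve a fault.

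A *$k$-world source* $\mathcal P$ is a time-homogeneous Markov chain

$$(X_t,W_t)_{t\ge1}\quad\text{on}\quad U\times[k],$$

with any initial law. We assume neither irreducibility nor mixing. This class contains every hidden Markov model with $k$ states.

A *prior* $\pi$ is any distribution over $k$-world sources, and the source is drawn from it once. Thus $k$ counts only the worlds between which the process can move. The Mixture of Worlds model of [2] is a prior over 1-world sources, however large its support.

We use three benchmarks.

- $\mathbf{BAYES}^\pi$ is the best online policy that knows $\pi$ and $n$ and sees the requests.
- $\mathbf{OPT}^{\mathcal P}$ is the best online policy that knows $\mathcal P$ and $n$ and also sees $W_t$.
- $\mathbf{OFF}$ is the offline optimum.

Their costs satisfy $\mathbb E[\mathbf{OFF}]\le\mathbb E[\mathbf{OPT}^{\mathcal P}]\le\mathbb E[\mathbf{BAYES}^\pi]$. A randomized online algorithm is *prior-free* if it sees only the requests and does not depend on $\pi$. The *value of being Bayesian* is

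$$\mathrm{Val}(k,B)=\inf_{\mathbf{ALG}\text{ prior-free}}\ \sup_{U,n,\pi}\ \frac{\mathbb E[\mathbf{ALG}]}{\mathbb E[\mathbf{BAYES}^\pi]}.$$

Throughout, $\log$ is to base 2 and $O(\cdot)$ hides absolute constants.

**Related Work:** Against an oblivious adversary, the best randomized ratio is $\Theta(\log B)$ [9]. For a *known* Markov chain, Karlin, Phillips and Raghavan [11] gave an efficient policy within a constant factor of the online optimum. The dominating-distribution rule of Lund, Phillips and Reingold [12] achieves the factor 4, which Pabbaraju and Vakilian [14] improved to 2.

For an *unknown* chain, the closest result is the ratio $2/(1-2\varepsilon)$ of [14], obtained after training on $O(|U|^2/\varepsilon^2)$ samples. Coester and Tudose [8] also learn from samples, for Markov task systems. Pandurangan and Szpankowski [15] give a universal algorithm for mixing sources, with an asymptotic guarantee. Fiat and Mendel [10] study the analogous question for an unknown access graph. The sequel [3] to [2] concerns optimal stopping.

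Our counters combine multiplicative updates for fractional paging [4, 5] with decrements in the style of [13]. Their recall step is inspired by the mixing of past posteriors [6], and our rounding follows [1, 5]. The analysis adapts the charging argument of [12] and uses a voting theorem of Charikar et al. [7].

¹ The model of [2] allows a fault to be served without loading the page. Two loads simulate this, so only our constants are affected.

### 2.1 Switching I.I.D. Worlds: Value of the Prior

Once the world can change, the prior is worth an unbounded factor, even if each world is i.i.d.

**PROPOSITION 1.** *For all $k$ and $B$ and every prior-free algorithm, there are a horizon and a $k$-world source, with i.i.d. requests within each world, such that the point mass $\pi$ on that source satisfies*

$$\mathbb E[\mathbf{ALG}]\ \ge\ \tfrac1{72}\ln\min\{k,B\}\cdot\mathbb E[\mathbf{BAYES}^\pi].$$

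*Proof.* Let $q=\min\{B,\lfloor k^{1/3}\rfloor\}$ and $w=\lfloor B/q\rfloor$. Divide $B+w$ pages into $q+1$ blocks of size $w$ or $w+1$. Any $q$ blocks fit in the cache.

Draw blocks $\beta_1,\dots,\beta_k$ independently and uniformly. World $i$ requests uniform pages of $\beta_i$. The source starts in world 1. After each request, its stay in the current world ends with probability $1/(w+1)$ and it advances to the next world. After the $k$th stay it remains in world $k$.

Just before stay $i$, the algorithm's cache is independent of $\beta_i$ and omits at least $w$ pages. Each omitted page lies in $\beta_i$ with probability $1/(q+1)$, and is then requested during the stay with probability at least $1/2$. The total number of these forced loads has mean at least $kw/(2(q+1))$ and never exceeds $k(w+1)$. So for large $n$, the expected cost by time $n$ is at least $kw/(4(q+1))$.

A policy that knows $\beta$ cuts it greedily into phases of at most $q$ distinct blocks and caches the blocks of the current phase. It recognizes a phase change from the requests, and each change costs at most $2w$.

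In an infinite sequence of blocks, the phase lengths are i.i.d. with mean $(q+1)H_q$, where $H_q$ is the harmonic number. The expected remainder of a phase is at most this mean. By Wald's identity, the expected number of changes is at most $\phi=k/((q+1)H_q)$. Since $\phi\ge q/2$, we have $B\le2qw\le4w\phi$. The policy therefore pays at most $6w\phi$ in expectation.

Hence some $\beta$ gives a ratio of at least $H_q/24\ge\frac1{72}\ln\min\{k,B\}$. ∎

### 2.2 Markov Paging: Value of Online Samples

We now define the algorithm **ALG** used in all our upper bounds. Each page learns which other pages tend to appear between its own requests. The recently requested pages then decide the cache together.

**The batch learner.** Put $b=B-1$. A learner keeps integer counters $\ell(u)\ge0$, initially zero, and a list of records. Write $h(u)=2^{-\ell(u)}$, and call $\sum_u(1-h(u))$ the *load*. Given a *batch* $E$ of at most $2B-1$ pages, the learner pays $h(E)=\sum_{u\in E}h(u)$ and updates as follows.

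1. For each $u\in E$, increase $\ell(u)$ by one. Then append the record $(u,\ell(u))$, whose *mass* is $2^{-\ell(u)}$.
2. While the load exceeds $b$, perform a *sweep*. Let $A=\{u:\ell(u)>0\}$ and $\mu=|A|-b\ge1$.
   - Decrease every positive counter by one.
   - *Recall* each record $(u,l)$. With $x$ the total mass of this record and all later ones, set
   $$\ell(u)\leftarrow\min\big\{\ell(u),\ l+\lceil2\log(1+x/\mu)\rceil\big\}.$$

Let $F$ be the total mass recorded, and let $G$ be the sum of $\mu$ over all sweeps. The learner pays exactly $2F$, and each record raises the load by its mass.

In a sweep, the decrements lower the load by $h(A)<\mu$. A recall lowers it by at most $2^{-l}\mu^2/(\mu+x)^2$, and these terms sum to at most $\int_0^\infty\mu^2(\mu+x)^{-2}dx=\mu$. The final load is at most $b$, so

$$F\le b+2G,\qquad \mathrm{cost}\le 2b+4G.\tag{1}$$

**From learners to a cache.** Each page $v$ has its own learner $h_v$. A request to $v$ *opens* a batch. The batch consists of the first $2B-1$ distinct pages requested before the next request to $v$, or all of them if there are fewer. At that next request, it is given to $v$'s learner.

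Let $V_t(u)$ be the set of pages requested after the last request to $u$, up to time $t$. Call $u$ *recent* if it has been requested and $|V_t(u)|\le2B-1$. After the update at time $t$, define

$$z_t(u)=\min\Big\{1,\ \frac1B\Big\lfloor 2\sum_{v\in V_t(u)}\big(h_u(v)+h_v(u)\big)\Big\rfloor\Big\}$$

for recent $u$, and $z_t(u)=1$ otherwise. **ALG** keeps $u$ cached with probability $1-z_t(u)$.

Let $T_v$ be the number of requests to $v$ by time $n$. Let $E_{v,1},\dots,E_{v,T_v}$ be the batches they open, the last completed by any continuation of the sequence. Let $\mathrm{cost}_v$ be the cost of $v$'s learner on these batches.

**LEMMA 1.** ***ALG** can be implemented online in polynomial time. On every sequence,*

$$\mathbb E[\mathbf{ALG}]\le4\,\mathbf{OFF}+\frac8B\sum_v\mathrm{cost}_v.$$

*Proof.* Clearly $z_t(X_t)=0$. We first check that $\sum_u(1-z_t(u))\le B$. Let $Y=\{u:z_t(u)<1\}$; we may assume $|Y|>B$. Of any two pages in $Y$, one lies in the other's set $V_t$. Moreover $h_v(Y\setminus\{v\})\ge|Y|-B$ for every $v\in Y$, because loads are at most $b$. Hence

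$$\sum_{u\in Y}z_t(u)\ \ge\ \frac{|Y|}{B}\big(2(|Y|-B)-1\big)\ \ge\ |Y|-B,$$

as required.

Next, $z_t(u)\ge z_{t-1}(u)$ for $u\ne X_t$. Indeed, $V_t(u)\supseteq V_{t-1}(u)$, and only the learner of $v=X_t$ is updated. If $v\in V_{t-1}(u)$, its batch does not contain $u$, so $h_v(u)$ does not decrease.

To realize these probabilities, maintain $B$ virtual caches with each $u$ in exactly $B(1-z_t(u))$ of them. Follow one cache, chosen uniformly at the start. At time $t$, delete surplus copies and insert $X_t$ wherever it is absent. While some cache has $B+1$ pages, another has at most $B-1$; move to the latter a page that it lacks. Each insertion causes at most one move, so

$$\mathbb E[\mathbf{ALG}]\le2\sum_tz_{t-1}(X_t).$$

Counters are at most $n$, and a learner has no more sweeps than records. The running time is therefore polynomial.

At most $2\,\mathbf{OFF}$ requests are to pages that are not recent [16]. To see this, cut the sequence greedily into phases of $2B$ distinct pages. Each page has at most one such request per phase. Meanwhile $\mathbf{OFF}$ pays for every page of the first phase, and pays at least $B$ in each later complete phase.

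If $u=X_t$ was recent at time $t-1$, then

$$z_{t-1}(u)\le\frac2B\Big(h_u(V_{t-1}(u))+\sum_{v\in V_{t-1}(u)}h_v(u)\Big).$$

The first term is the cost of the batch that $u$ now closes. For each $v$ in the sum, $u$ now joins the open batch of $v$ and contributes $h_v(u)$ to its cost. Over all $t$, each of the two terms thus totals at most $\sum_v\mathrm{cost}_v$. ∎

We next view a benchmark through the same batches. Take a demand-paging policy with $\Phi$ faults by time $n$. Fill its initial cache with $B$ dummy pages that are never requested, and add these to $U$. Let $O_{v,s}$ be its cache just after the $s$th request to $v$, with $v$ removed. Then $|O_{v,s}|=b$.

**LEMMA 2.** *For $s<T_v$ we have $|O_{v,s+1}\setminus O_{v,s}|\le|E_{v,s}\setminus O_{v,s}|$. Moreover,*

$$\sum_{v:\,T_v\ge1}\Big(B+\sum_{s\le T_v}|E_{v,s}\setminus O_{v,s}|\Big)\le5B\,\Phi.$$

*Proof.* If $|E_{v,s}|=2B-1$, then $|E_{v,s}\setminus O_{v,s}|>b$. Otherwise the batch contains every page of $O_{v,s+1}\setminus O_{v,s}$. This gives the first claim.

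For $s<T_v$ and $u\in E_{v,s}\setminus O_{v,s}$, the request that puts $u$ into the batch is a fault, and $v$ is recent at that moment. Each fault is therefore counted at most $2B$ times. The last batch and the term $B$ add at most $3B$ per requested page, and at most $\Phi$ distinct pages are requested. ∎

**PROPOSITION 2.** *For every Markov chain $\mathcal P$ on the pages and every horizon,*
$$\mathbb E[\mathbf{ALG}]\le164\,\mathbb E[\mathbf{OPT}^{\mathcal P}].$$

*Proof.* Fix $v$. By the strong Markov property, each batch of $v$ has the same law given the history at its opening. Let $S$ consist of the $b$ pages most likely to be in a batch.

Every sweep has $\mu\le|A\setminus S|$ and lowers each counter in $A\setminus S$. Hence $G\le\sum_{s\le T_v}|E_{v,s}\setminus S|$.

Take the sets $O_{v,s}$ from $\mathbf{OPT}^{\mathcal P}$. Both $O_{v,s}$ and the event $\{s\le T_v\}$ are determined when the batch opens. So

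$$\mathbb E\,G\le\mathbb E\sum_{s\le T_v}|E_{v,s}\setminus O_{v,s}|.$$

By (1) and Lemma 2, $\mathbb E\sum_v\mathrm{cost}_v\le20B\,\mathbb E[\mathbf{OPT}^{\mathcal P}]$. Now apply Lemma 1. ∎

We have not optimized the constant, but it cannot be 1. With $B=2$, consider the deterministic chains that produce $1,2,3,1$ and $1,2,3,2$. Each costs 3 when known, while any prior-free algorithm pays at least $3.5$ on one of them.

## 3. HIDDEN WORLDS: VALUE OF BEING BAYESIAN

Our main result is that the same algorithm matches Proposition 1 for every $k$.

**THEOREM 1.** *There is an absolute constant $c$ such that, for every $k$, every $k$-world source $\mathcal P$ and every horizon,*

$$\mathbb E[\mathbf{ALG}]\le c\log(2k)\,\mathbb E[\mathbf{OPT}^{\mathcal P}].$$

*On every fixed sequence, $\mathbb E[\mathbf{ALG}]\le c\log(2B)\,\mathbf{OFF}$. Consequently,*

$$\mathrm{Val}(k,B)=\Theta\big(1+\log\min\{k,B\}\big).$$

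With hidden worlds, the batches of a page are no longer i.i.d., and no fixed set $S$ need be competitive. We first show that a learner can track any sequence of caches whose evictions come in large groups from a few small pools. We then show that every $k$-world source admits such a sequence at a constant-factor loss. This sequence appears only in the analysis.

### 3.1 Tracking a Schedule: Value of Recall

Fix batches $E_1,\dots,E_T$. A *schedule* is any sequence $C_1,\dots,C_T$ of sets of at most $b$ pages, possibly chosen in hindsight. Its *moves* are the nonempty sets $C_{s-1}\setminus C_s$. Write

$$\mathrm{miss}=\sum_s|E_s\setminus C_s|,\qquad N=\sum_{\text{moves }M}|M|.$$

**LEMMA 3.** *For every schedule, the learner satisfies the following bounds.*

*(a) If each move $M$ lies in a set $\Pi(M)$ from a family of at most $K$ sets, called pools, then*

$$\mathrm{cost}=O\Big(B+\mathrm{miss}+\sum_M|M|\log\frac{2K|\Pi(M)|}{|M|}\Big).$$

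*(b) In all cases, $\mathrm{cost}=O(B+\mathrm{miss}+N\log 2B)$.*

*Proof.* By (1) it suffices to bound $G$. For (b), first split every move into singletons.

The *grace period* of a move $M$ is the shortest initial run of subsequent sweeps whose values of $\mu$ total at least $|M|$. If there is no such run, it lasts to the end. A page of $M$ is *young* during this period and *matures* when the period is completed. A page is neither young nor mature while it is in the schedule's cache. All pages are mature at time zero, and those in $C_1$ cease to be so at once.

At a sweep following batch $s$ we have $\mu\le|A\setminus C_s|$. Therefore

$$\mu\le\#\{\text{mature pages in }A\}+\sum_{M\text{ in its grace period}}\min\{\mu,|M|\}.$$

Over all sweeps, the second term totals at most $2N$. The first totals at most the sum of all decreases in the counters of mature pages, which we now bound.

Suppose $u$ matures after the move $M$. Let $\ell^-$ be its counter when it last ceased to be mature, and let $x$ be the mass recorded since then. Number the sweeps of the grace period backwards as $i=0,1,\dots$. Since $\sum_i2^{-i/2}<4$, some sweep $i$ has $\mu\ge2^{-i/2}|M|/4$. Just after that sweep,

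$$\ell(u)\le\ell^-+2+i+2\log(1+4x/|M|).$$

This is immediate if $u$ has not been in a batch since it ceased to be mature. Otherwise, the first such batch left a record $(u,l)$ with $l\le\ell^-+1$, and recalling this record gives the bound.

The remaining $i$ sweeps remove the term $i$ or bring the counter to zero. So at maturation, the counter exceeds $\ell^-$ by at most $2+2\log(1+4x/|M|)$, plus the increments that $u$ received while young.

Every increment of a young or mature page is a miss of the schedule. Counters start at zero and stay nonnegative. Telescoping over the mature periods of each page gives

$$G\le\mathrm{miss}+4N+2\sum_{\text{maturations}}\log(1+4x/|M|).\tag{2}$$

(a) The values $x$ for a single page come from disjoint time intervals, so they total at most $F$. Summing over the pages of each pool yields $\sum x/(K|\Pi(M)|)\le F$. Also,

$$1+\frac{4x}{|M|}\le\frac{64K|\Pi(M)|}{|M|}\Big(1+\frac{x}{16K|\Pi(M)|}\Big).$$

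Since $\log(1+y)\le2y$, the second factors contribute at most $F/4\le b/4+G/2$ to (2). Rearranging proves (a).

(b) A grace period is now a single sweep. Just after any sweep, every page that is not mature is therefore in the schedule's cache. The load always lies in $[0,2B]$, so at most $2B$ mass is recorded between consecutive sweeps or before the first one. There are at most $G$ sweeps. Hence $\sum x\le2B(N+BG)$.

Use $1+4x\le64B^2(1+x/(16B^2))$. The second factors contribute at most $N+G/2$ to (2), which proves (b). ∎

### 3.2 Constructing a Schedule: Few Pools Suffice

Fix a $k$-world source and a page $v$. Condition on $T_v\ge1$ and drop the subscript $v$. Let the source run forever, and say that a batch *requests* its members.

Let $Z_s$ be the world at the $s$th request to $v$, with $Z_s=\dagger$ if there is no such request. Given the history at the opening of batch $s$, the law of $(E_s,Z_{s+1})$ depends only on $Z_s$. That history also determines the event $\{s\le T\}$ and the set $O_s$, which we take from $\mathbf{OPT}^{\mathcal P}$. Put

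$$\Lambda=B+\mathbb E\sum_{s\le T}|E_s\setminus O_s|.$$

**LEMMA 4.** *There are a random schedule and a family of at most $k^2$ pools, with each move $M$ inside a pool $\Pi(M)$, such that*

$$\mathbb E\Big[\mathrm{miss}+\sum_M|M|\log\frac{2k^2|\Pi(M)|}{|M|}\Big]=O(\Lambda\log2k).$$

*Proof.* A page outside $O_s$ that is requested later is either missed by the benchmark or has entered its cache in the meantime. By Lemma 2, for $s\le s'\le T$,

$$|(E_s\cup\dots\cup E_{s'})\setminus O_s|\le2\sum_{i=s}^{s'}|E_i\setminus O_i|.\tag{3}$$

**Step 1: Reference caches and segments.** A *$j$-loop* starts at a batch with world $j$ and continues until just before the next such batch, if there is one. Let $r_j(u)$ be the probability that a $j$-loop requests $u$. Let $S_j$ consist of $b$ pages with the largest values of $r_j$, and let $\lambda_j$ be the next largest value. Put $d_s=|S_{Z_s}\setminus O_s|=|O_s\setminus S_{Z_s}|$.

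In conditional expectation, a $j$-loop starting at $s$ requests at least $\lambda_jd_s$ pages of $S_j\setminus O_s$. Among the $j$-loops that start by $T$, apply (3) to all but the last, which contributes at most $b$ such pages. This gives

$$\mathbb E\sum_{s\le T:\,Z_s=j}\lambda_jd_s\le2\Lambda.\tag{4}$$

At the end of every $j$-loop, toss an independent coin with heads probability $\lambda_j$. Cut the batches into consecutive *segments*, each labelled by its first world. A segment with label $j$ ends after batch $s$ as soon as one of the following holds:

- (i) $Z_{s+1}=j$ and the coin shows heads;
- (ii) $Z_{s+1}$ is $\dagger$ or is *remote*, meaning a world $i\ne j$ that a $j$-loop visits with probability at most $2\lambda_j$;
- (iii) the segment has requested at least $2B$ distinct pages.

A segment requests fewer than $4B$ distinct pages. Its law given the past depends only on its label.

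*Claim A.* Let $u\notin S_j$. After any batch of a segment with label $j$, and before any coin is tossed, the conditional expected number of further batches of the segment that request $u$ is at most 3.

It suffices to bound the probability of another request by $3/4$. If $\lambda_j=0$, this probability is zero. Otherwise write $r=r_j(u)\le\lambda_j$. If the next world is $j$, then $u$ is requested before the first head with probability at most

$$\frac{(1-\lambda_j)r}{\lambda_j+(1-\lambda_j)r}\le\frac12.$$

Suppose instead that the next world is some $i\neq j$ that is not remote. Let $p$ be the probability, from $i$, that $u$ is requested before world $j$ returns. Then $2\lambda_jp\le r$, so $p\le1/2$. The probability of another request is at most $p+(1-p)/2\le3/4$. This proves Claim A.

Index by $g$ the segments that start by $T$, and cut the last one off after batch $T$. For segment $g$, let

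- $j_g$ be its label and $R_g$ the set of pages it requests;
- $O^g$ and $d^g$ be the values of $O_s$ and $d_s$ at its start;
- $\omega_g$ be the sum of $|E_s\setminus O_s|$ over its batches.

By (3) and Lemma 2, $|R_g\setminus O^g|\le2\omega_g$ and $|O^g\setminus O^{g+1}|\le\omega_g$.

*Claim B.* $\mathbb E\sum_gd^g\le6k^2\Lambda$.

The last segment contributes at most $B$. An earlier segment that ends by (iii) has $d^g\le B\le2\omega_g$.

For any other segment, let $j$ be its label and $s$ its last batch with world $j$. Then $d^g\le d_s+\omega_g$, and the $j$-loop starting at $s$ visits a remote world or ends with heads. Any $j$-loop does so with probability at most $2k\lambda_j$, given the history at its start. By (4), these terms $d_s$ have expected total at most $4k\Lambda$ for each $j$. Adding the contributions proves Claim B.

**Step 2: Eviction lotteries with small support.** Start the batch process in world $j$. Write $a\succeq u$ if the first batch containing $a$ is no earlier than the first containing $u$. A page that is never requested has index $\infty$. We use two facts about any nonempty set $Y$ of pages. In both, $a$ is drawn independently of the batches.

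- **(F1)** There is a distribution of $a\in Y$ with $\Pr[a\succeq u]\ge1/2$ for all $u\in Y$ [12]. Indeed, the game with payoff $\Pr[a\succeq u]-\Pr[u\succeq a]$ is skew-symmetric and so has value zero.
- **(F2)** There is a nonempty $\Gamma\subseteq Y$ with $|\Gamma|\le6$ such that a uniform $a\in\Gamma$ has $\Pr[a\succeq u]\ge1/12$ for all $u\in Y$.

Fact (F2) follows from [7, Theorem 1]. In every election with ranked ballots, there is a set of at most six candidates such that each other candidate is preferred to all of them by fewer than half of the voters. By approximation, this holds for any distribution over rankings, with "at most half". Rank later pages higher and break ties in a fixed way. With probability at least $1/2$, some $a\in\Gamma$ then has $a\succeq u$.

Partition $S_j$ into groups by repeatedly applying (F2) to the pages not yet grouped. Let $S_j[m]$ be the union of the first $m$ groups, or all of $S_j$ if there are fewer.

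*Claim C.* Let $|D|>b$ and $m=|D\setminus S_j|$. There is a distribution of $a$ on
$$Y=(D\setminus S_j)\cup(D\cap S_j[m])$$
such that $\Pr[a\succeq u]\ge1/14$ for every $u\in D$.

If $Y=D$, use (F1). Otherwise there are more than $m$ groups. Since $|S_j\setminus D|<m$, one of the first $m$ groups, say $\Gamma$, lies in $D$. With probability $1/7$ use (F1) on $Y$, and otherwise draw uniformly from $\Gamma$. The first branch handles $u\in Y$. The second handles $u\in D\setminus Y$, because such a page lies in a group later than $\Gamma$. This proves Claim C.

**Step 3: One cache per segment.** Let $p_j(u)$ be the probability that an uncut segment with label $j$ requests $u$. Put

$$L=k^2,\qquad Q_j=\{u\notin S_j:\ p_j(u)>1/L\}.$$

Call $g$ a *reset* if $g=1$ or if $g$ lies in a residue class modulo $L$, chosen uniformly and independently of everything else. By Claim B,

$$\mathbb E\sum_{\text{resets }g}d^g\le7\Lambda.\tag{5}$$

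Define sets $D_g$ of size $b$ as follows. For $g\ge2$, first form

$$D_g^+=D_{g-1}\cup\big(R_{g-1}\cap(S_{j_{g-1}}\cup Q_{j_{g-1}})\big).$$

At a reset, let $D_g=S_{j_g}$. Otherwise evict pages from $D_g^+$ one at a time, using Claim C in world $j_g$, until $b$ remain. Put $e_1=0$ and $e_g=|D_g^+\setminus D_g|$.

*Claim D.* $\mathbb E\sum_g\big(e_g+|R_g\setminus D_g|\big)=O(\Lambda)$.

We adapt the charging argument of [12]. Let $D$ and $O$ denote the current sets, and let $\Delta=D\setminus O$. At each segment boundary, first enlarge $D$, then update $O$, and then reset or evict. At a reset, regard all pages as leaving $\Delta$ and the $d^g$ pages of $S_{j_g}\setminus O^g$ as entering it. The number $I$ of entries into $\Delta$ satisfies

$$I\le3\sum_g\omega_g+\sum_{\text{resets }g}d^g,$$

so $\mathbb E\,I=O(\Lambda)$ by (5). The resets drop at most $I+\sum_{\text{resets}}d^g$ pages in total. It remains to count lottery draws.

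We maintain disjoint pairs $(a,u)$ with $a\in O\setminus D$ and $u\in\Delta$. Before each draw, choose an unpaired $u\in\Delta$. One exists because $|D|>|O|$. Call the draw *good* if the evicted page $a$ satisfies $a\succeq u$ in the batches to come. By Claim C, this has conditional probability at least $1/14$.

If $a\in O$, pair it with $u$. Dissolve the pair as soon as a segment requesting $a$ or $u$ ends, $u$ leaves $\Delta$, or $a$ leaves $O$. The good draws fall into four classes.

- Those with $a\notin O$ number at most $I$.
- Those whose pair is dissolved by a request in segment $g$ have distinct partners $u\in R_g\setminus O^g$. They number at most $2\sum_g\omega_g$.
- Those whose pair survives to the end, or lasts until $u$ leaves $\Delta$, number at most $I$.
- Those whose pair lasts until $a$ leaves $O$ number at most $\sum_g\omega_g$.

The expected number of draws is at most 14 times that of good draws. Hence $\mathbb E\sum_ge_g=O(\Lambda)$.

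Now consider $R_g\setminus D_g$. Its pages in $S_{j_g}\cup Q_{j_g}$ number $|D_{g+1}^+|-b\le e_{g+1}$, or at most $4B$ in the last segment. Of its other pages, at most $2\omega_g$ lie outside $O^g$. The rest lie in $O^g\setminus(S_{j_g}\cup Q_{j_g})$. This set has at most $d^g$ pages, each requested with conditional probability at most $1/L$. Claim B completes the proof of Claim D.

**Step 4: The schedule.** A page missing from $D_g$ could be requested many times within one segment. We repair this as follows.

Begin segment $g$, with label $j$, holding $D_g$, and fix an order on $D_g\setminus S_j$. Suppose $y\ge1$ pages of $S_j\setminus D_g$ have been requested so far in the segment. For its next batch, add these $y$ pages to $D_g$ and drop the first $2^{\lceil\log y\rceil}$ pages of $D_g\setminus S_j$, or all of them if there are fewer. The cache has at most $b$ pages, since $|D_g\setminus S_j|=|S_j\setminus D_g|\ge y$.

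Let $y_g\le|R_g\setminus D_g|$ be the final value of $y$. At most $2y_g$ pages are dropped. Every miss in the segment is of one of three kinds:

- a first request to a page of $R_g\setminus D_g$;
- a repeat request to such a page outside $S_j$;
- a request to a dropped page, which also lies outside $S_j$.

Apply Claim A at the first request in the second case, and at the batch that triggers the drop in the third. This gives

$$\mathbb E[\mathrm{miss}]\le7\,\mathbb E\sum_g|R_g\setminus D_g|=O(\Lambda).\tag{6}$$

Assign to segment $g$ the move that enters it and the moves inside it. The preceding cache is a subset of $D_g^+$, so the entering move lies in $D_g^+\setminus D_g$. The inner moves have sizes at most $2^i$, for distinct $i$ with $2^i\le2y_g$. With $n_g=e_g+y_g$, the moves of segment $g$ therefore satisfy

$$\sum_M|M|=O(n_g),\qquad\sum_M\sqrt{|M|}=O(\sqrt{n_g}).\tag{7}$$

By Claim D, $\mathbb E\sum_gn_g=O(\Lambda)$. Segment 1 has no moves.

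**Step 5: The pools.** Put $\theta(i,j)=|S_i\setminus S_j|+|Q_i|$, and let $\theta_g=\theta(j_{g-1},j_g)$ for $g\ge2$. We have

$$|S_{j_{g-1}}\setminus S_{j_g}|\le d^{g-1}+\omega_{g-1}+d^g,\qquad |Q_{j_g}|\le d^g+L\sum_{u\notin O^g}p_{j_g}(u).$$

The last sum is the conditional expected number of pages outside $O^g$ that the uncut segment requests. Its expected total over $g$ is at most $2\,\mathbb E\sum_g\omega_g+4B\le4\Lambda$. By Claim B,

$$\mathbb E\sum_{g\ge2}\theta_g=O(k^2\Lambda).\tag{8}$$

For each of the at most $k^2$ values $\theta$ taken by $\theta(\cdot,\cdot)$, define

$$J_\theta=\bigcup_{(i,j):\,\theta(i,j)\le\theta}\big((S_i\setminus S_j)\cup Q_i\big),\qquad \Pi_\theta=J_\theta\cup\bigcup_jS_j[k^2\theta].$$

Then $|J_\theta|\le k^2\theta$ and $|\Pi_\theta|\le7k^3\theta$. For $g\ge2$, let $\bar\theta_g$ be the largest $\theta_{g'}$ with $g'\ge2$ and $g-L<g'\le g$. We show that every move of segment $g$ lies in $\Pi_{\bar\theta_g}$.

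The last reset $g_0<g$ satisfies $g_0\ge g-L$. Every page of $D_g^+$ lies in $S_{j_{g'}}\cup Q_{j_{g'}}$ for some $g_0\le g'<g$. A page in $S_{j_{g'}}\setminus S_{j_g}$ must leave the reference cache at one of the intervening boundaries. Hence

$$D_g^+\setminus S_{j_g}\subseteq J_{\bar\theta_g}.$$

Resets and inner moves drop only pages of this set. By Claim C, the lotteries drop only pages of this set or of $S_{j_g}[k^2\bar\theta_g]$. This proves the containment.

Each $\theta_{g'}$ enters at most $L$ of the maxima $\bar\theta_g$. So (8) gives

$$\mathbb E\sum_{g\ge2}|\Pi_{\bar\theta_g}|=O(k^7\Lambda).$$

Finally, $\log y\le7\log k+2\sqrt{y/k^7}$ for all $y>0$. By (7), the moves of segment $g$ satisfy

$$\sum_M|M|\log\frac{2k^2|\Pi_{\bar\theta_g}|}{|M|}=O\Big(n_g\log2k+\sqrt{n_g|\Pi_{\bar\theta_g}|/k^7}\Big)=O\Big(n_g\log2k+\frac{|\Pi_{\bar\theta_g}|}{k^7}\Big).$$

Sum over $g$, take expectations and add (6). ∎

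*Proof of Theorem 1.* Lemma 3(a) holds for every realization, so it applies to the schedule of Lemma 4. For each page $v$ we obtain

$$\mathbb E[\mathrm{cost}_v\mid T_v\ge1]=O(\Lambda_v\log2k).$$

By Lemma 2, $\sum_v\Pr[T_v\ge1]\,\Lambda_v\le5B\,\mathbb E[\mathbf{OPT}^{\mathcal P}]$. Lemma 1 now gives the first bound.

For a fixed sequence, apply Lemma 3(b) to the schedule $C_s=O_{v,s}$ taken from $\mathbf{OFF}$. By Lemma 2, this schedule has $N\le\mathrm{miss}$, and hence $\sum_v\mathrm{cost}_v=O(B\log(2B)\,\mathbf{OFF})$. Lemma 1 gives the second bound.

Averaging the two bounds over $\pi$ bounds $\mathrm{Val}(k,B)$ from above. Proposition 1 and the trivial inequality $\mathrm{Val}(k,B)\ge1$ give the matching lower bound. ∎

### 3.3 Future Work

The exact worth of knowing a Markov chain, $\sup_B\mathrm{Val}(1,B)$, remains open; our bounds place it between $7/6$ and $164$. Our algorithm stores all its records, and it would be useful to obtain the same guarantee with memory independent of the horizon. It is also natural to ask whether the logarithmic law holds for weighted paging, where Lemma 1 can no longer treat all recent pages alike.
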